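\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\BV}{\mathrm{BV}}

\begin{document}
\title{Horseshoe fusion on lattices: depth-first search is minimax exactly when its coin is fair}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bayesian fusion estimation over a graph can be carried out by listing the vertices in depth-first search (DFS) order and placing a Horseshoe prior on the successive differences. The existing guarantees treat all DFS orders alike. We ask whether the randomization of the search affects the convergence rate. On a hexagonal lattice with $n$ vertices, let the search turn right with probability $p$ whenever it has a choice, and let the signal have total variation at most $t$. For $p=1/2$ and a wide range of $t$, we prove that the posterior from a single chain has mean squared error of order $t\sqrt{\log n}/n$, without knowledge of $t$. This is the minimax rate for the full lattice, including the logarithmic factor. For every fixed $p\neq1/2$ the rate is $(t\log n/n)^{2/3}$, the slowest that a DFS order can give. The proofs use critical and off-critical percolation, respectively. As a consequence, one linear-time search of a subgraph makes Horseshoe fusion minimax on grids of every dimension $d\ge2$, at the canonical scaling of $t$.
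\end{abstract}

\section{Introduction}

Images and spatial data are naturally indexed by the vertices of a graph, while many of the most convenient de-noising methods are designed for sequences. It is therefore attractive to arrange the vertices in a line and apply a sequence method. This discards much of the neighborhood structure, and one expects to pay for it in accuracy.

We study this cost in the normal sequence model over a connected graph $G=(V,E)$ with $n$ vertices,
\begin{equation}
y_v=\theta_{0,v}+Z_v,\qquad Z_v\stackrel{iid}{\sim}N(0,\sigma_0^2),\quad v\in V,
\label{eqn:model}
\end{equation}
where $\theta_0$ and $\sigma_0$ are unknown. The roughness of a signal is measured by its total variation $\TV(\theta)=\sum_{\{u,v\}\in E}|\theta_u-\theta_v|$.

\citet{padilla} showed that passing from $G$ to the chain given by a depth-first search (DFS) at most doubles both the total variation and the number of jumps. When $\TV(\theta_0)\le t$, the fused lasso on that chain therefore has mean squared error $O((t/n)^{2/3})$. \citet{bs} combined the same reduction with the $t$-shrinkage prior of \citet{song}. \citet{banerjee} used the Horseshoe prior \citep{carvalho}, obtained the rate $s\log n/n$ for signals with $s$ jumps, and proposed pooling the posteriors from several randomly chosen chains.

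On grids of dimension at least two, the minimax mean squared error is much smaller than $(t/n)^{2/3}$. \citet{sadhanala} gave the lower bound $t\sqrt{\log(n/t)}/n$. It is attained up to logarithmic factors by methods that use the whole grid, such as the graph fused lasso \citep{hutter} and optimal decision trees \citep{cg}. For an image with $t\asymp\sqrt n$, this is the difference between $n^{-1/2}$ and $n^{-1/3}$. The doubling inequality cannot close the gap, because $(t/n)^{2/3}$ is the minimax rate on a chain.

That inequality holds for every DFS order, so it makes no use of the randomization employed in practice. Does the way in which the search is randomized affect the posterior convergence rate? We show that on the hexagonal lattice it decides the rate. If the search chooses its turns by a fair coin, Horseshoe fusion on one chain attains the two-dimensional minimax rate up to a constant. If the coin has any fixed bias, the rate is one-dimensional. To our knowledge, no DFS-chain method was previously known to attain the minimax exponent over total variation balls on a lattice.

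Our starting point is the observation of \citet{sheffield} that DFS trees of the hexagonal lattice correspond to two-colorings of its faces; see also \citet{bhs}. A fair coin corresponds to critical percolation. We deduce that any square, of any size, can be slightly enlarged to a set that consists of $O(1)$ intervals of the chain on average. Controlling a spanning tree through its crossings of annuli is an idea from \citet{abnw}. We combine this control with a weak-type inequality from nonlinear approximation \citep{cdpx,cddd}. Deterministic space-filling scans have been used for de-noising before \citep{moon}, but they are built from a multiscale subdivision of the image. The search considered here sees only the neighbors of its current vertex.

Section~\ref{sec:prior} specifies the chain and the prior, and Section~\ref{sec:theory} states the main results. Section~\ref{sec:grids} treats ordinary grids, and Section~\ref{sec:discussion} discusses limitations. The lemmas and proofs are in the Appendix.

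We write $a_n\lesssim b_n$ for $a_n=O(b_n)$, $a_n\asymp b_n$ when this holds in both directions, and $a_n\prec b_n$ for $a_n=o(b_n)$. Positive constants $c,C$ may change from line to line. For signals, $\|\cdot\|$ is the Euclidean norm. Distances in the plane are taken in the supremum norm, and $B(x,r)$ is the closed square with center $x$ and radius $r$. For $U\subset V$, $\partial U$ is the set of edges of $G$ with exactly one end in $U$.

\section{Bayesian modeling and prior specification}
\label{sec:prior}

Let $V=\{1,\dots,N_1\}\times\{1,\dots,N_2\}$, where $2\le N_1\le N_2$ and $n=N_1N_2$. The graph $G$ contains all horizontal nearest-neighbor edges, and the vertical edges $\{(i,j),(i,j+1)\}$ with $i+j$ even. This is the hexagonal lattice drawn as a brick wall. Its bounded faces are the \emph{bricks} $[i,i+2]\times[j,j+1]$, $i+j$ even, that lie in $[1,N_1]\times[1,N_2]$. Any two points of $V$ that are neighbors in the square grid are joined in $G$ by a path of at most three edges.

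The search starts at an arbitrary root $o$. It moves to an unvisited neighbor if there is one, and otherwise backtracks. At a vertex other than $o$ there are at most two unvisited neighbors. When there are two, it tosses an independent coin and takes the right-hand one with probability $p$. At $o$ it chooses uniformly. Thus $p=1/2$ is the usual randomized DFS. The search is independent of the data.

Let $v_1=o,v_2,\dots,v_n$ be the order of first visits, and let
\[
J(\theta)=\#\{2\le i\le n:\theta_{v_i}\ne\theta_{v_{i-1}}\}.
\]
Given the chain, we use the prior of \citet{banerjee}:
\begin{equation}
\begin{gathered}
\theta_o\mid\sigma^2\sim N(0,\lambda_0^2\sigma^2),\qquad
\theta_{v_i}-\theta_{v_{i-1}}\mid\lambda_i,\tau,\sigma^2\stackrel{ind}{\sim}N(0,\lambda_i^2\tau^2\sigma^2),\\
\lambda_i\stackrel{iid}{\sim}C^+(0,1),\quad 2\le i\le n,\qquad \sigma^2\sim IG(a_\sigma,b_\sigma).
\end{gathered}
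\label{eqn:prior}
\end{equation}
Here $C^+$ is the half-Cauchy law and $IG$ is the inverse gamma law. We denote the posterior by $\Pi^n(\cdot\mid y)$. The search takes $O(n)$ operations, as does each sweep of the Gibbs sampler in that paper.

\section{Theoretical results}
\label{sec:theory}

\begin{assumption}
\label{assump:prior}
The positive numbers $\sigma_0,a_\sigma,b_\sigma$ are fixed. For a constant $A\ge2$, we have $1\le\lambda_0\le n^A$, and $\tau$ is either a fixed point of $[n^{-A},n^{-2}]$ or has a prior supported on that interval.
\end{assumption}

The condition on $\tau$ is slightly weaker than the one used in the theory of \citet{banerjee}. The parameter space is
\[
\BV(t)=\{\theta\in\R^V:\ \TV(\theta)\le t,\ |\theta_o|\le\lambda_0\sqrt{\log n}\},
\]
where $t$ may depend on $n$. The restriction at the root only accommodates the normal prior on $\theta_o$. Below, $\E$ averages over both the search and the data. We begin with the fair coin.

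\begin{theorem}
\label{thm:fair}
Consider model \eqref{eqn:model} and prior \eqref{eqn:prior} under Assumption~\ref{assump:prior}, with $p=1/2$. Suppose that $(\log n)^{3/2}\prec t\prec n/\sqrt{\log n}$ and $t\ge(N_2/N_1)\sqrt{\log n}$. Put $\epsilon_n^2=t\sqrt{\log n}/n$. Then, for a constant $M$,
\[
\sup_{\theta_0\in\BV(t)}\E\,\Pi^n\big(\|\theta-\theta_0\|/\sqrt n\ge M\epsilon_n\mid y\big)\to0 .
\]
\end{theorem}

Neither the prior nor the search depends on $t$, so the rate is adaptive. It is also minimax whenever $t\le n^{1-\gamma}$ for a fixed $\gamma>0$. Indeed, $\BV(t)$ contains all vectors that vanish at $o$ and have at most $t/(3\sqrt{\log n})$ non-zero entries, each of modulus at most $\sqrt{\log n}$. The standard Fano bound for sparse vectors then gives a mean squared error $\gtrsim\epsilon_n^2$ for every estimator, with probability bounded away from zero; compare \citet{sadhanala}. No posterior can contract faster \citep[Theorem~2.5]{ggv}.

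The convergence in Theorem~\ref{thm:fair} is uniform in the root. It therefore also holds for the pooled posterior of any number of fair chains, provided the bound on $|\theta_{0,o}|$ holds at each root.

The next result shows that fairness is necessary.

\begin{theorem}
\label{thm:biased}
Let Assumption~\ref{assump:prior} hold, let $N_1=N_2$, and fix $p\in[0,1]\setminus\{1/2\}$. Suppose that $n^{1/4}\sqrt{\log n}\prec t\prec n/\log n$, and put $\tilde\epsilon_n^2=(t\log n/n)^{2/3}$. There are constants $0<m<M$ such that
\begin{align}
\sup_{\theta_0\in\BV(t)}\E\,\Pi^n\big(\|\theta-\theta_0\|/\sqrt n\ge M\tilde\epsilon_n\mid y\big)&\to0,\label{eqn:upper}\\
\liminf_{n\to\infty}\sup_{\theta_0\in\BV(t)}\E\,\Pi^n\big(\|\theta-\theta_0\|/\sqrt n\ge m\tilde\epsilon_n\mid y\big)&\ge\tfrac12.\label{eqn:lower}
\end{align}
The bound \eqref{eqn:upper} holds for every DFS chain. The bound \eqref{eqn:lower} already holds when $\theta_0$ is a linear function of one coordinate.
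\end{theorem}

For an image with $t\asymp\sqrt n$, the mean squared error rate is thus $n^{-1/2}(\log n)^{1/2}$ at $p=1/2$, and $n^{-1/3}(\log n)^{2/3}$ at every other $p$.

Theorem~\ref{thm:fair} rests on the following approximation property, which does not involve the prior.

\begin{theorem}
\label{thm:approx}
Let $p=1/2$. There is a universal constant $C$ such that, for every $\theta\in\R^V$ and every $k\ge N_2/N_1$, some vector $g$ depending on the chain satisfies
\[
\|\theta-g\|^2\le C\,\TV(\theta)^2/k,\qquad \PP\big(J(g)>Ck\big)\le C(\log n)/k .
\]
\end{theorem}

For comparison, the doubling inequality gives only the error $n\,\TV(\theta)^2/k^2$ with $O(k)$ jumps. Theorem~\ref{thm:approx} gains a factor $n/k$, and matches the rate of $k$-term Haar approximation in two dimensions \citep{cdpx}. The Horseshoe prior can exploit this gain because it charges $O(\log n)$ for a jump of any polynomially bounded height.

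\section{Signal de-noising over grids}
\label{sec:grids}

Consider the nearest-neighbor grid $\{1,\dots,N\}^d$, where $d\ge2$ is fixed and $n=N^d$. Order the first $\lfloor d/2\rfloor$ coordinates along a back-and-forth Hamiltonian path, and do the same for the remaining coordinates. The product of the two paths is a spanning $N_1\times N_2$ grid, with $N_2/N_1=1$ for even $d$ and $N_2/N_1=N$ for odd $d$. Deleting alternate vertical edges gives a spanning copy of $G$, and we run the fair search on this copy.

\begin{corollary}
\label{cor:grid}
Let Assumption~\ref{assump:prior} hold, and let $t\asymp n^{1-1/d}$. Uniformly over signals with total variation at most $t$ on the full grid and with $|\theta_{0,o}|\le\lambda_0\sqrt{\log n}$,
\[
\E\,\Pi^n\big(\|\theta-\theta_0\|^2/n\ge Mn^{-1/d}\sqrt{\log n}\mid y\big)\to0
\]
for a constant $M$. This rate is minimax.
\end{corollary}

This choice of $t$ is the canonical scaling of \citet{sadhanala}, and is the order of the total variation of a sampled smooth function. At this scaling the guarantee of \citet{padilla} for the DFS reduction is $n^{-2/(3d)}$.

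\section{Discussion}
\label{sec:discussion}

We have shown that reducing a lattice to one chain need not cost anything in the convergence rate of Horseshoe fusion. Among the searches with a fixed turning probability, only the fair one achieves this.

The results have three limitations. First, the global scale is restricted by Assumption~\ref{assump:prior}, so the untruncated half-Cauchy prior on $\tau$ is not covered. Second, the theorems concern the exact posterior and say nothing about the mixing of the Gibbs sampler. Third, on a square grid we search a hexagonal subgraph. If the search may use all four neighbors, our coupling with independent percolation is no longer available. The simulations of \citet{shi} give DFS paths on a full planar lattice a dimension close to the percolation value $7/4$. This suggests that Theorem~\ref{thm:fair} persists for that search, but we have not proved it.

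\section*{Appendix}

\subsection*{Additional lemmas and proofs of results}

Let $T$ be the DFS tree. For $v\ne o$, let $e_v$ be the edge directed from the parent of $v$ to $v$. Let $L_v$ and $R_v$ be the faces to its left and right, and let $D_v$ consist of $v$ and its descendants. We use three standard facts.
\begin{itemize}
\item Every edge outside $T$ joins a vertex to one of its descendants.
\item $J(\theta)$ is at most twice the number of edges of $T$ across which $\theta$ changes, and the variation of $\theta$ along the chain is at most $2\TV(\theta)$ \citep[Lemma~1]{padilla}.
\item The duals of the edges outside $T$ form a spanning tree $T^*$ of the planar dual of $G$. The path $P_v$ from $L_v$ to $R_v$ in $T^*$ crosses exactly the edges of $\partial D_v\setminus\{e_v\}$.
\end{itemize}
Since the boundary of each face is connected, the last fact implies that a face not on $P_v$ has either all or none of its vertices in $D_v$.

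Bricks that share an edge form a triangular lattice. When the bricks of the plane are independently black with probability $p$ and white otherwise, the following classical results hold; see \citet{br}.
\begin{itemize}
\item[(P1)] (Russo--Seymour--Welsh.) Let $p=1/2$ and $\gamma>0$. For large $r$, a square annulus of width at least $\gamma r$ and outer radius at most $2r$ contains a circuit of a given color around its center with probability at least $c(\gamma)>0$.
\item[(P2)] (van den Berg--Kesten.) The probability that several connections of one color are realized by disjoint paths is at most the product of their probabilities.
\item[(P3)] If $p>1/2$, the probability that two bricks are joined by a white path decays exponentially in the distance between their centers.
\end{itemize}

Let $F$ be a face that does not contain $o$, and let $v$ be its first visited vertex. The parent of $v$ is not on $F$. So $v$ has two further neighbors, both on $F$ and both unvisited, and a coin is tossed at $v$. Color $F$ black if the search turns right there, and white otherwise. The first lemma is essentially contained in Sections~2.1 and~2.4 of \citet{sheffield}. We give a proof that allows an arbitrary root.

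\begin{lemma}
\label{lem:colors}
\begin{enumerate}
\item[(i)] The colors are independent, and each is black with probability $p$.
\item[(ii)] Let $w$ be a child of $v\ne o$. Either $P_w$ is a subpath of $P_v$ with the same direction, or $P_w$ is obtained by attaching one new face $F$ to $P_v$. In the second case $F$ is adjacent to both $L_v$ and $R_v$, all its vertices lie in $D_v$, and the new dual edge crosses the unique non-tree edge at $v$. The face is attached at the beginning if it is black, and at the end if it is white.
\item[(iii)] On each $P_v$, every black face precedes every white face.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A coin at $v$ colors at most one face, since the other faces at $v$ contain its parent. The past of the search determines which face, if any, the next coin colors. Each face not containing $o$ is colored exactly once. The claim follows.

(ii) If $v$ has degree two, then $P_w=P_v$. Otherwise let $F$ be the face between the two edges at $v$ other than $e_v$. Directed away from $v$, the left edge has sides $(L_v,F)$ and the right edge has sides $(F,R_v)$.

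Suppose both are tree edges, leading to $w$ and $w'$. No edge joins $D_w$ to $D_{w'}$, so $P_w$ and $P_{w'}$ share no edge. Their concatenation is therefore the path from $L_v$ to $R_v$ in the tree $T^*$, which is $P_v$.

Suppose only the right edge is a tree edge. Then $F$ and $L_v$ are neighbors in $T^*$. Hence $P_w$ is either $P_v$ without its first face, or $P_v$ preceded by $F\notin P_v$. In the latter case $F$ contains $v$, so all its vertices lie in $D_v$. Thus $v$ is its first visited vertex, and $F$ is black. The case of the left edge is symmetric.

(iii) If $v$ is a child of $o$, every edge of $\partial D_v$ contains $o$, so $P_v$ has no colored face. Induction using (ii) proves the claim.
\end{proof}

We give independent colors to all uncolored bricks of the plane, so that (P1)--(P3) apply. The next lemma is the main geometric step.

\begin{lemma}
\label{lem:round}
Let $p=1/2$, let $x\in V$, and let $r\ge1$ be an integer. There are a random set $W\subset V$ and a random variable $X$ such that
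\[
V\cap B(x,r)\subset W\subset B(x,2r),\qquad J(\Ind_W)\le X,\qquad \E X^2\le C .
\]
Here $C$ is universal, and $X$ depends only on the colors of the bricks meeting $B(x,2r)$.
\end{lemma}

\begin{proof}
For bounded $r$, take $W=V\cap B(x,r)$ and a constant $X$. Now let $r$ be large.

\emph{Step 1: reduction to crossings.} Let $K$ be the largest number of vertex-disjoint paths in $T$ from $B(x,r)$ to the complement of $B(x,2r)$. By Menger's theorem, some $K$ vertices meet all such paths. Delete the at most $3K$ tree edges at these vertices, and let $W$ be the union of the resulting components that meet $B(x,r)$. The required inclusions hold, and $J(\Ind_W)\le6K$. In bounding $K$ we may assume that $K\ge2$.

\emph{Step 2: subtrees with simple boundaries.} Extend the $K$ paths to a partition of $V$ into $K$ subtrees of $T$, each containing one path. Contracting the subtrees gives a tree, so at least $K/2$ of them have at most two tree edges in their boundary. Call these subtrees \emph{simple}.

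For a simple $U$, the set $\partial U$ is either some $\partial D_v$ or a symmetric difference $\partial D_v\triangle\partial D_w$. Two paths in $T^*$ intersect in a path, if at all. Hence the dual of $\partial U$ consists of at most two single edges and at most four subpaths of $P_v$ or $P_w$.

From each subpath remove the outer face and the at most three faces containing $o$. Also remove the edge joining a black face to a white one; by Lemma~\ref{lem:colors}(iii) there is at most one. This removes at most nine edges and leaves at most six monochromatic paths of bricks. Thus the dual of $\partial U$ is a union of at most $2+4(9+6)=62$ \emph{parts}, each a single edge or a monochromatic path of bricks.

\emph{Step 3: one part is long.} For $1\le i\le63$, put $a_i=r+i\lfloor r/64\rfloor$ and $S_i=\{z\in V:\|z-x\|_\infty=a_i\}$. Each of the $K$ subtrees meets each $S_i$. The set $S_i$ is a union of at most four straight segments of consecutive lattice points, so at most four subtrees contain a whole segment. Any other subtree $U$ contains exactly one of some two consecutive points of a segment. These points are joined by a path of at most three edges, so $\partial U$ has an edge within distance one of $S_i$.

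At least $K/2-252$ simple subtrees therefore have such an edge for all 63 values of $i$. For each of them, one of the 62 parts contains the edges for two different values of $i$. That part is a monochromatic path crossing one of the annuli
\[
A_i=\{z:a_i+2\le\|z-x\|_\infty\le a_{i+1}-2\},\qquad 1\le i\le62 .
\]

\emph{Step 4: counting.} Let $X_{i,b}$ be the largest number of disjoint crossings of $A_i$ in color $b$. By Menger's theorem, some $X_{i,b}$ bricks meet every such crossing. Each brick of the path found for $U$ has a vertex in $U$, and a brick has six vertices. So at most $6X_{i,b}$ subtrees yield a crossing of $A_i$ in color $b$. Consequently
\[
J(\Ind_W)\le6K\le X:=6\Big(504+12\sum_{i,b}X_{i,b}\Big).
\]
A circuit of the opposite color in $A_i$ prevents a crossing. By (P1) and (P2), $\PP(X_{i,b}\ge j)\le(1-c)^j$ for a universal $c>0$. This bounds $\E X^2$.
\end{proof}

We next bound the number of squares on which a signal oscillates. Let $r_*$ be the largest power of two not exceeding $N_1$. Let $\mathcal Q$ be the set of pairs $q=(x,r)$ with $r\in\{2,4,\dots,r_*\}$, $x\in V$, and both coordinates of $x$ equal to $1$ modulo $r$. We call $r$ the scale of $q$, and define
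\[
\omega_q=r^{-3}\sum_{z,z'\in V\cap B(x,4r)}|\theta_z-\theta_{z'}| .
\]

\begin{lemma}
\label{lem:weak}
For all $\varepsilon>0$, $\#\{q\in\mathcal Q:\omega_q>\varepsilon\}\le C\,\TV(\theta)/\varepsilon$, with $C$ universal.
\end{lemma}

\begin{proof}
We use the following case of Theorems~3.1 and~4.1 of \citet{cddd}; see also \citet[Theorem~1.1]{li}. If $f$ has bounded variation on $\R^2$, the number of dyadic squares $Q$ with
\[
\omega_Q(f):=|Q|^{-3/2}\int_Q\int_Q|f(z)-f(z')|\,dz\,dz'>\varepsilon
\]
is at most $C|f|_{BV(\R^2)}/\varepsilon$. The same holds for each of the nine shifted systems
\[
\{2^j(l+[0,1)^2+(-1)^j\alpha):j\in\mathbb Z,\ l\in\mathbb Z^2\},\qquad \alpha\in\{0,\tfrac13,\tfrac23\}^2,
\]
since any finite part of one is a translate of a family of dyadic squares. Every square is contained in a square of comparable side from one of these systems.

Let $f$ equal $\theta_z$ on the unit pixel centered at $z\in V$, and let $\Omega$ be the rectangle formed by the pixels. Replacing each missing vertical edge by a path of three edges shows that $|f|_{BV(\Omega)}\lesssim\TV(\theta)$. Cover $\Omega$, with bounded overlap, by subrectangles $\Omega_a$ of width $N_1$ and height $\min(N_2,20N_1)$. Choose them so that the pixels of each $V\cap B(x,4r)$ lie in one $\Omega_a$. Let $f_a$ equal $f$ minus its mean on $\Omega_a$, and zero outside $\Omega_a$. The aspect ratios are bounded, so the Poincar\'e and trace inequalities give $|f_a|_{BV(\R^2)}\lesssim|f|_{BV(\Omega_a)}$.

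Assign to each $q$ such an $\Omega_a$, and a shifted dyadic square $Q$ of side $\asymp r$ containing the same pixels. Then $\omega_q\lesssim\omega_Q(f_a)$, and each $Q$ is assigned to $O(1)$ pairs. Summing the quoted bound over $a$ and the nine systems proves the lemma.
\end{proof}

For a biased coin the tree has many disjoint long paths, in contrast with Lemma~\ref{lem:round}. Call a path in $T$ \emph{descending} if each of its vertices after the first is a child of the preceding one.

\begin{lemma}
\label{lem:long}
Fix $p\ne1/2$. Let $N_1=N_2$ and $\log n\prec r\prec\sqrt n$. For some $c=c(p)>0$, with probability tending to one, $T$ contains at least $cn/r$ vertex-disjoint descending paths of diameter at least $cr$.
\end{lemma}

\begin{proof}
We take $p>1/2$. The other case follows by exchanging black with white and left with right. For a face $F$, let $H(F)$ be the least number of black faces on a dual path from a face containing $o$ to $F$. The values on adjacent faces differ by at most one. Call an edge a \emph{level edge} if its two sides have different values. At most two values occur around any vertex, so each vertex lies on zero or two level edges. The level edges thus form vertex-disjoint cycles, and the pair of adjacent values is constant along each cycle.

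\emph{Step 1: $H$ is non-increasing along $P_v$, and $H(L_v)\le H(R_v)+1$.} For a child $v$ of $o$, $H$ vanishes on $P_v$. The property passes to subpaths. Suppose that a face $F$ is attached as in Lemma~\ref{lem:colors}(ii). All vertices of $F$ lie in $D_v$ and $o\notin D_v$, so every dual path from a face containing $o$ to $F$ meets $P_v$. The minimum of $H$ on $P_v$ is $H(R_v)$, and $F$ is adjacent to $R_v$. Hence
\begin{equation}
H(F)=H(R_v)+\Ind\{F\text{ is black}\}.
\label{eqn:H}
\end{equation}
Black faces are attached at the beginning and white faces at the end, so the property is preserved.

\emph{Step 2: each level cycle has at most one edge outside $T$.} Let $e$ be such an edge, and let $v$ be its earlier endpoint. Edges at $o$ are not level edges, so $v\ne o$. For the child $w$ of $v$ we have $e\in\partial D_w\setminus\partial D_v$. Thus a face $F$ is attached across $e$. By \eqref{eqn:H}, $e$ can be a level edge only if $F$ is black and $H(L_v)=H(R_v)$. Then $H$ is constant on $P_v$, so $\partial D_v$ has no level edge and the cycle stays in $D_v$. Therefore $v$ is the first visited vertex of the cycle. This determines $e$.

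\emph{Step 3: long dual paths contain many black bricks.} This is a standard estimate in first passage percolation \citep{kesten}. By (P3), there is $a>0$ such that
\[
\sum_{F'}e^{a\,\mathrm{dist}(F,F')}\,\PP(F\text{ and }F'\text{ are joined by a white path})\le C .
\]
A self-avoiding path with $j$ black bricks consists of at most $j+1$ disjoint white paths and at most $2j$ further steps. Sum over their endpoints and apply (P2). The probability that such a path leads from a given brick to distance at least $r/2$ is then at most $C^{j+1}e^{-ar/2}$. Since $r\succ\log n$, a union bound gives the following for some $c_1>0$, with probability tending to one. Every self-avoiding path of bricks of $G$ whose ends are at distance at least $r/2$ has at least $c_1r$ black bricks.

\emph{Step 4: counting.} Choose $\gtrsim n/r^2$ disjoint squares $B(x,2r)$, $x\in V$, that lie in $[1,N_1]^2$ and avoid $o$. For each, take a brick $F$ containing $x$ and a self-avoiding dual path that attains $H(F)$. Along this path, $H$ equals the running count of black faces. By Step 3, its last stretch inside $B(x,r)$ crosses at least $c_1r-1$ distinct level cycles. The whole path crosses each of them exactly once, so each surrounds either $F$ or a face containing $o$.

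Cycles of the second kind have diameter at least $r$. Those of the first kind have distinct vertices on a horizontal half-line from $x$, so at most $j+1$ of them have diameter at most $j$. Hence $\gtrsim r$ of the cycles contain an arc of diameter $\gtrsim r$ inside $B(x,2r)$. By Step 2, deleting at most one edge from such an arc leaves a path in $T$ of diameter $\gtrsim r$. That path is a union of at most two descending paths, one of which has diameter $\gtrsim r$. Summing over the squares completes the proof.
\end{proof}

The last lemma converts approximation along a chain into posterior contraction. It follows the prior mass and sieve scheme of \citet{ggv}, used for fusion priors by \citet{song}.

\begin{lemma}
\label{lem:posterior}
Let Assumption~\ref{assump:prior} hold, and let $\rho=\rho_n\prec n$. Fix a chain and $\theta_0\in\BV(n)$ such that
\[
\|g-\theta_0\|^2+(J(g)+1)\log n\le\rho
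\]
for some $g$. For a constant $M$, the expected posterior probability that both of the following hold tends to one, uniformly over such chains and signals:
\begin{enumerate}
\item[(a)] $\|\theta-\theta_0\|^2\le M\rho$;
\item[(b)] $\|\theta-\theta'\|\le3\sigma_0$ for some $\theta'$ with $J(\theta')\le M\rho/\log n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Rescaling changes only constants, so let $\sigma_0=1$. Index the vertices in chain order, write $\Pi$ for the prior, and put
\[
h=\theta-\theta_0,\qquad \eta_i=(\theta_i-\theta_{i-1})/\sigma,\qquad \kappa=\sum_{i=2}^n\min(\sqrt n|\eta_i|,1).
\]
The log-likelihood ratio is $\ell=-n\log\sigma-\|Z-h\|^2/(2\sigma^2)+\|Z\|^2/2$. The prior bounds below hold conditionally on $\tau$, uniformly in $\tau$. Note that $\rho\ge\log n$.

\emph{Step 1: prior tails.} The standard Horseshoe law has a finite moment of order $5/6$. Since $\sqrt n\tau\le n^{-3/2}$, each summand of $\kappa$ has prior mean $O(n^{-5/4})$. Also $n^{s/4}\le1+n^{1/4}s$ for $s\in[0,1]$. So $n^{\kappa/4}$ has bounded prior mean, and
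\begin{equation}
\Pi(\kappa\ge u)\le Cn^{-u/4},\qquad u>0.
\label{eqn:kappa}
\end{equation}

\emph{Step 2: the denominator.} At the cost of one more jump, assume that $g_1=\theta_{0,1}$. The entries of $g$ are at most $n^C$ in modulus. Let $\mathcal B$ be the set on which
\begin{itemize}
\item $1\le\sigma^2\le1+1/n$ and $|\theta_1-g_1|\le n^{-1/2}$;
\item at each jump of $g$, the increments of $\theta$ and $g$ differ by at most $n^{-3/2}$;
\item the sum of $|\eta_i|$ over the other indices is at most $n^{-1/2}$.
\end{itemize}
The first condition has prior probability at least $n^{-C}$. The Horseshoe density is at least $c\tau/(\eta^2+\tau^2)$ \citep[Theorem~1]{carvalho}, so each jump contributes a factor of at least $n^{-C}$. The third condition has probability at least $1/2$ for large $n$, by \eqref{eqn:kappa} with $u=1$. Hence $\Pi(\mathcal B)\ge e^{-C\rho}$.

On $\mathcal B$ we have $\|\theta-g\|\le4$, so $\|h\|^2\lesssim\rho$ and $\ell\ge\langle Z,h\rangle-C\rho$. Let $\bar h$ be the prior mean of $h$ given $\mathcal B$. Jensen's inequality gives $\int e^\ell d\Pi\ge\exp(\langle Z,\bar h\rangle-C\rho)$. Since $\|\bar h\|^2\lesssim\rho$, with probability tending to one,
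\begin{equation}
\int e^\ell\,d\Pi\ge e^{-C_1\rho}.
\label{eqn:denominator}
\end{equation}

\emph{Step 3: few effective jumps.} Put $u=4(C_1+1)\rho/\log n$. Since $\E e^\ell=1$, \eqref{eqn:kappa} and \eqref{eqn:denominator} show that $\{\kappa\ge u\}$ has vanishing expected posterior probability.

Suppose $\kappa<u$. Scan the chain, and open a new block at the first index where the sum of the $|\eta_i|$ after the start of the current block reaches $n^{-1/2}$. Each opening uses at least one unit of $\kappa$, so there are at most $u+1$ blocks. On each block let $\theta'$ equal the first value of $\theta$, and put $\xi=\theta-\theta'$. Then $J(\theta')\le u$. On each block $\xi$ starts at zero and has variation at most $\sigma n^{-1/2}$, so $\|\xi\|\le\sigma$.

\emph{Step 4: the numerator.} With probability tending to one,
\[
\big|\|Z\|^2-n\big|\le\sqrt{n\rho},\qquad \langle Z,g-\theta_0\rangle\le\rho,\qquad
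\Big|\sum_{i\in I}Z_i\Big|\le\sqrt{6\,\#I\log n}\quad\text{for all intervals }I.
\]
Work on this event. If $\sigma>3$, then $\ell\le-n/2$ for large $n$. By \eqref{eqn:denominator} this region is negligible, which proves (b).

Let $\sigma\le3$ and $\kappa<u$. The vector $\theta'-g$ has $O(\rho/\log n)$ blocks, so the Cauchy--Schwarz inequality gives
\[
\langle Z,\theta'-g\rangle\lesssim\sqrt\rho\,\|\theta'-g\|\lesssim\sqrt\rho\,(\|h\|+\sqrt\rho).
\]
Summation by parts on each block gives $\langle Z,\xi\rangle\le3(u+1)\sqrt{6\log n}\lesssim\rho$. Since $h=(\theta'-g)+(g-\theta_0)+\xi$, we obtain $\langle Z,h\rangle\le\|h\|^2/4+C_2\rho$.

If $\|h\|^2>M\rho$ and $M\ge8C_2$, it follows that $\|Z-h\|^2\ge\|Z\|^2+M\rho/4$. Put $\zeta=\|Z\|^2/n$. Maximizing the terms free of $h$ over $\sigma$ gives
\[
\ell\le\tfrac n2(\zeta-1-\log\zeta)-M\rho/72\le\rho-M\rho/72 .
\]
For large $M$, comparison with \eqref{eqn:denominator} proves (a).
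\end{proof}

We can now prove the main results.

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
We may assume $\TV(\theta)>0$. For $q=(x,r)\in\mathcal Q$, take $W_q$ and $X_q$ from Lemma~\ref{lem:round}, and let $\bar\theta_q$ be the average of $\theta$ over $V\cap B(x,r)$. At each scale the sets $W_q$ cover $V$. List them in a fixed order, and let $U_q$ be $W_q$ minus the earlier sets of that scale. Define
\[
g_1=\theta,\qquad g_r=\sum_{q\text{ of scale }r}\bar\theta_q\Ind_{U_q},\qquad \delta_q=(g_{r/2}-g_r)\Ind_{U_q}.
\]
Then $\theta=g_{r_*}+\sum_{q\in\mathcal Q}\delta_q$. Each non-zero value of $\delta_q$ is a difference between two averages of $\theta$, over subsets of $V\cap B(x,4r)$ with $\gtrsim r^2$ points each. Hence
\begin{equation}
|\delta_q|\lesssim\omega_q\,r^{-1}\Ind_{B(x,2r)} .
\label{eqn:detail}
\end{equation}
Put $\varepsilon=\TV(\theta)/k$ and $g=g_{r_*}+\sum_{q:\,\omega_q>\varepsilon}\delta_q$.

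To bound the error we use an argument familiar from \citet{temlyakov}. For any $\mathcal F\subset\mathcal Q$,
\begin{equation}
\Big\|\sum_{(x,r)\in\mathcal F}r^{-1}\Ind_{B(x,2r)}\Big\|^2
\lesssim\sum_{z\in V}\sum_{(x,r)\in\mathcal F}r^{-2}\Ind_{B(x,2r)}(z)\lesssim\#\mathcal F .
\label{eqn:sum}
\end{equation}
Indeed, a point lies in $O(1)$ squares of each scale, so at each point the sum on the left is at most a constant times its largest term. Apply \eqref{eqn:sum} to $\mathcal F_i=\{q:2^{-i-1}\varepsilon<\omega_q\le2^{-i}\varepsilon\}$, $i\ge0$. Lemma~\ref{lem:weak} gives $\#\mathcal F_i\lesssim2^ik$. Together with \eqref{eqn:detail}, this yields
\[
\|\theta-g\|\lesssim\sum_{i\ge0}2^{-i}\varepsilon\,(2^ik)^{1/2}\lesssim\TV(\theta)/\sqrt k .
\]

To count jumps, introduce scale one by setting $W_{(x,1)}=\{x\}$ and $X_{(x,1)}=2$. The value of $\delta_q$ at a vertex is determined by its membership in a deterministic list of $O(1)$ sets $W_{q'}$, those of scales $r$ and $r/2$ centered within $4r$ of $x$. Similarly, $g_{r_*}$ is determined by $O(N_2/N_1)$ sets. By Lemma~\ref{lem:weak}, there is therefore a deterministic family $\mathcal S$ with
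\[
\#\mathcal S\lesssim k,\qquad J(g)\le\sum_{q\in\mathcal S}X_q .
\]
This sum has mean $O(k)$. Each $X_q$ is independent of all but $O(1)$ variables of the same scale. If $k_r$ members of $\mathcal S$ have scale $r$, their subtotal thus has standard deviation $O(\sqrt{k_r})$. There are $O(\log n)$ scales, so the whole sum has standard deviation $\lesssim\sum_r\sqrt{k_r}\lesssim\sqrt{k\log n}$. Chebyshev's inequality completes the proof.
\end{proof}

\begin{proof}[Proofs of Theorem~\ref{thm:fair} and Corollary~\ref{cor:grid}]
Apply Theorem~\ref{thm:approx} to $\theta_0$ with $k=t/\sqrt{\log n}$. Since $k\succ\log n$, the hypothesis of Lemma~\ref{lem:posterior} holds with $\rho=Ct\sqrt{\log n}\prec n$, with probability tending to one uniformly in $\theta_0$. Part (a) of the lemma proves Theorem~\ref{thm:fair}.

For the corollary, deleting edges cannot increase total variation, and $t\asymp N^{d-1}$ satisfies the conditions of Theorem~\ref{thm:fair}. The sparse-vector lower bound applies with the maximal degree $2d$ in place of $3$.
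\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:biased}]
Along any DFS chain, $\theta_0$ has variation at most $2t$. The chain can therefore be cut into at most $2k+1$ blocks, on each of which $\theta_0$ varies by at most $t/k$. This gives $g$ with $J(g)\le2k$ and $\|g-\theta_0\|^2\le nt^2/k^2$. With $k\asymp(nt^2/\log n)^{1/3}$, Lemma~\ref{lem:posterior} applies with $\rho=Cn\tilde\epsilon_n^2\prec n$. This proves \eqref{eqn:upper}.

For the lower bound, let $j=M\rho/\log n$ be the bound in Lemma~\ref{lem:posterior}(b), and let $c$ be the constant of Lemma~\ref{lem:long}. Put
\[
r=\lfloor cn/(4j)\rfloor\asymp(n^2\log n/t^2)^{1/3}.
\]
The conditions on $t$ give $\log n\prec r\prec\sqrt n$. For $i=1,2$, let $\mathcal E_i$ be the event that $T$ has at least $cn/(2r)$ disjoint descending paths, each extending at least $cr$ in coordinate $i$. By Lemma~\ref{lem:long}, we can choose $i$ with $\PP(\mathcal E_i)\ge1/2-o(1)$. Take
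\[
\theta_{0,z}=(t/n)(z_i-o_i),\qquad z\in V,
\]
which belongs to $\BV(t)$. Work on $\mathcal E_i$, and let $\theta'$ be any vector with $J(\theta')\le j$.

The vertices of a descending path are visited in order. Call a block of $\theta'$ \emph{intermediate} for a path if the path has vertices before it, in it and after it. We claim that no block is intermediate for two disjoint descending paths. Otherwise, let $w$ and $w'$ be their last vertices in the block, with $w$ visited first. A child of $w$ is visited after the block, so $w'$ is a descendant of $w$. The path through $w'$ also contains an ancestor of $w'$ visited before the block, and hence before $w$. That path must then pass through $w$, a contradiction.

It follows that at most $j\le cn/(4r)$ of the paths meet three or more blocks. At least $cn/(4r)$ paths remain. Each has a subpath on which $\theta'$ is constant and on which coordinate $i$ takes $\gtrsim r$ consecutive values. Such a subpath contributes $\gtrsim(t/n)^2r^3$ to the squared error. Hence
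\[
\|\theta'-\theta_0\|^2\gtrsim\frac nr\cdot\frac{t^2r^3}{n^2}\asymp n\tilde\epsilon_n^2 .
\]
Since $n\tilde\epsilon_n^2\to\infty$, Lemma~\ref{lem:posterior}(b) transfers this bound to the posterior on $\mathcal E_i$. This proves \eqref{eqn:lower}.
\end{proof}

\end{document}
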